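# The Cost of Building Solutions in Consistent Relational to RDF Data Exchange with Nondeterministic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational to RDF data exchange setting is *consistent* if every source database that satisfies its functional dependencies has a solution. We ask how hard it is to produce that solution, for a fixed constructive setting with injective IRI constructors and a possibly nondeterministic shape schema. We show that a setting is consistent exactly when the types of each constructed IRI can be chosen by inspecting only the lookups that start from its arguments and follow functional dependencies, together with the relative order of the values found. We derive a trichotomy for source schemas with arbitrary functional dependencies over one domain, and for source schemas with one key per relation over several domains. Over an *acyclic* schema, every consistent setting is implemented by a first-order mapping with order comparisons. Over a *thin* schema, solution building reduces to a total NP search problem with unary input, and every such problem arises up to polynomial-time equivalence. Over each remaining schema of these two families, every total NP search problem arises.

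## 1 Introduction

Relational data is commonly published as RDF by means of R2RML mappings, and the consumers of the graph describe what they expect with ShEx or SHACL shapes. Boneva, Staworko, and Lozano [1] model this situation as *constructive relational to RDF data exchange*. Full source-to-target dependencies build IRIs from database values, and a *solution* completes the exported triples to a correctly typed graph. The setting is *consistent* if no legal database is left without a solution.

Consistency promises that a solution exists, but the publisher still has to compute one. For deterministic shape schemas this takes polynomial time in the size of the database, because types can be propagated along edges [1]. A nondeterministic shape lets a neighbor take one of several types, and the choices made at different nodes interact. In the present paper we ask: *once a setting is known to be consistent, how hard is it to make these choices?* In particular, can the setting be replaced by an ordinary mapping whose output is always valid?

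The answer is governed by the keys of the source. Consider three source schemas, where keys are underlined and only *id* and *boss* share a domain:

$$\mathit{Emp}(\underline{\mathit{id}},\mathit{name}),\qquad \mathit{Emp}(\underline{\mathit{id}},\mathit{boss}),\qquad \mathit{Emp}(\underline{\mathit{id}},\mathit{boss},\mathit{name}).$$

Over the first, every consistent setting can be executed by fixed first-order queries. Over the second this fails, but one precomputed table of size polynomial in $n$ serves all databases with at most $n$ values. Over the third, there is a consistent setting for which building solutions is equivalent to factoring integers.

Our contributions, all for constructive settings with injective IRI constructors, are the following.

- For arbitrary functional dependencies, we show that a setting is consistent iff it has a *lookup policy* (Theorem 1). A policy types each IRI by key lookups from its arguments and comparisons of the values found, ignoring the rest of the database.
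- We divide source schemas into *acyclic*, *thin*, and *thick* ones by a syntactic test. Solution building is then, respectively, first-order definable, as hard as unary TFNP and no harder, or as hard as all of TFNP (Theorem 4). This covers arbitrary functional dependencies over a single domain, which is the model of [1], and schemas with several domains and one key per relation.
- For the same schemas, acyclicity is necessary for first-order implementations even when shapes are deterministic (Proposition 1).
- Consistency with nondeterministic shapes, for which [1] gives a $\Pi_2^p$ lower bound, is NEXPTIME-complete over every fixed acyclic schema, and undecidable over every thin or thick one (Proposition 2).

Without functional dependencies, Theorem 1 and the NEXPTIME bound amount to an argument of Kolaitis and Vardi [4] for strict NP. Our encoding of total search problems follows Pudlák [8] and Larrauri [9]. The new points are the treatment of functional dependencies, under which lookups may reach unboundedly many values, the upper bound for thin schemas, and the exact boundaries between the three cases.

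**Organization.** Section 2 gives an example and Section 3 recalls basic notions. Section 4 defines the problem and the three classes of schemas. Section 5 presents the upper bounds, and Section 6 the lower bounds and the trichotomy. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendix.

## 2 Introductory Example

A company stores $\mathit{Emp}(\underline{\mathit{id}},\mathit{boss})$ and exports a node for each employee–boss pair:

$$\begin{aligned}\mathit{Emp}(x,y)\Rightarrow{}& \mathsf{Pair}(\mathit{pair}(x,y))\land \mathit{Triple}(\mathit{pair}(x,y),\mathsf{member},\mathit{emp}(x))\land{}\\ &\mathit{Triple}(\mathit{pair}(x,y),\mathsf{member},\mathit{emp}(y)).\end{aligned}$$

The consumer requires distinct members of a pair to work different shifts:

$$\mathsf{Pair}\to \mathsf{member}::\mathsf{Early}^{?},\ \mathsf{member}::\mathsf{Late}^{?},\ \mathsf{member}::\mathsf{Night}^{?}.$$

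The three shift types are pairwise incompatible. To enforce this, we reserve for each two of them a predicate that one requires to lead to a literal and the other to a non-literal.

A solution thus contains a 3-coloring of the employees. Without the key, the setting is inconsistent and finding a solution is NP-hard. With the key, the following rule always works. Starting from $x$, look up bosses until the chain ends or enters a cycle. Let $r$ be the last element of the chain, or the least element of the cycle. Assign $\mathsf{Night}$ if $x=r$. Otherwise assign $\mathsf{Early}$ or $\mathsf{Late}$ according to the parity of the distance from $x$ to $r$.

This rule never asks who reports to $x$, although those employees constrain the shift of $x$. It uses only key lookups and comparisons. We show that every consistent setting has a rule of this form.

## 3 Preliminaries

**Relational databases.** A *source schema* $\mathbf R=(\mathcal R,\Sigma_{\rm fd})$ has a nonempty finite set of relation names of positive arity and a set of functional dependencies (fds). We write fds as $R:X\to A$ with $A\notin X$, and we assume throughout that $X\neq\emptyset$. Every column has a *sort* (domain), and sorts are disjoint infinite sets of literals. Instances are finite, and instances and formulas respect sorts. An instance is *consistent* if it satisfies $\Sigma_{\rm fd}$.

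The schemas of [1] are *one-sorted*. A schema is *keyed* if each relation $R$ has a nonempty set of columns $K_R$, possibly all of them, and its fds are exactly $R:K_R\to A$ for $A\notin K_R$.

**Graphs.** A *typed graph* is a finite set of facts $\mathit{Triple}(n,p,m)$ and $T(n)$. Nodes are literal or non-literal, and nodes of both kinds may be nulls. Only non-literal nodes have outgoing edges or types from the set $\mathcal T$ of type names. The *profile* of a non-literal node is its set of types. The profile of a literal node is $\{\mathit{Literal}\}$.

**Shape schemas.** A *shape schema* $\mathbf S=(\mathcal T,\delta)$ has a finite set $\delta$ of constraints $T\to p::S^\mu$, where $T\in\mathcal T$, $S\in\mathcal T\cup\{\mathit{Literal}\}$, and $\mu\in\{1,?,*,+\}$. It is *deterministic* if it has at most one constraint for each pair $(T,p)$.

Several constraints for one pair are read as in ShEx [3]. A multiset $M$ of profiles *fits* $(T,p)$ if there is no constraint for $(T,p)$, or if its elements can be distributed among the constraints $T\to p::S^\mu$ so that

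- each element goes to one constraint whose $S$ it contains, and
- each constraint receives a number of elements allowed by its $\mu$.

For $X\subseteq\mathcal T$, the multiset fits $(X,p)$ if it fits $(T,p)$ for all $T\in X$. A typed graph is *valid* if, for every non-literal node with profile $X$ and every $p$, the multiset of profiles of its $p$-successors fits $(X,p)$.

**Settings.** A constructive *setting* $\mathcal E$ consists of $\mathbf R$, $\mathbf S$, IRI constructors of positive arity, and a finite set of source-to-target dependencies (st-tgds). The body of an st-tgd is a conjunction of source atoms over variables. Its head is a conjunction of atoms $T(f(\bar x))$, $\mathit{Triple}(f(\bar x),p,g(\bar y))$, and $\mathit{Triple}(f(\bar x),p,y)$ over variables of the body. Constructors are injective and have disjoint ranges, so we identify a constructed IRI with the term $f(\bar a)$.

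Let $G(I)$ be the set of facts that the st-tgds produce from $I$. A *solution* for $I$ is a valid typed graph containing $G(I)$. The setting is *consistent* if every consistent instance has a solution.

**Search problems.** TFNP is the class of search problems in which every input has an answer of polynomial length that is checkable in polynomial time. $\mathrm{TFNP}_1$ consists of those with inputs $1^n$. An example, not known to be solvable in polynomial time, is finding an $n$-bit prime. We write $\Pi\le\Pi'$ if $\Pi$ can be solved in polynomial time with one call to any solver for $\Pi'$. Two problems are *equivalent* if each can be solved in polynomial time with calls to any solver for the other.

## 4 Solution Building

**Definition 1.** For a fixed consistent setting $\mathcal E$, the problem $\mathrm{Sol}(\mathcal E)$ is to output a solution for a given consistent instance.

A *first-order mapping* is a finite set of rules $\psi\Rightarrow\alpha$. Here $\psi$ is a first-order formula over $\mathcal R\cup\{<\}$, evaluated on the active domain, and $\alpha$ is a target atom whose nodes are variables, constructor terms, or fixed nulls. The mapping *implements* $\mathcal E$ if its output is a solution for every consistent instance and every linear order of its active domain.

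Such a mapping has the form of an R2RML mapping over non-recursive SQL views.

The *lookup graph* of $\mathbf R$ is a directed multigraph on the sorts. For each fd $R:X\to A$ and each $B\in X$, it has one edge from the sort of $B$ to the sort of $A$.

**Definition 2.** A source schema is *acyclic* if its lookup graph is. A schema that is not acyclic is *thin* if

- it is keyed, and every sort on a cycle has exactly one outgoing edge, which comes from a one-column key; or
- it is one-sorted, and $\Sigma_{\rm fd}$ is equivalent to $\{R:A\to B\}$ or to $\{R:A\to B,\ R:B\to A\}$ for two columns $A,B$ of one relation.

A keyed or one-sorted schema that is neither acyclic nor thin is *thick*.

The two clauses agree on schemas that are both keyed and one-sorted. The three schemas of the introduction are acyclic, thin, and thick, in this order. The bug database of [1], with separate sorts for users, bugs, and strings, is acyclic.

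## 5 Lookup Policies

In this section we fix a setting $\mathcal E$ with arbitrary fds and put $d=|\delta|+1$.

### 5.1 From Solutions to Colorings

We first dispose of null nodes. Let $\mathcal K$ be the set of profiles that occur in valid graphs. It contains $\emptyset$ and $\{\mathit{Literal}\}$. A multiset $M$ over $\mathcal K$ is *extendable* for $(X,p)$ if $M+N$ fits $(X,p)$ for some multiset $N$ over $\mathcal K$.

A profile $Y$ is *critical* for $(T,p)$ if there are constraints $T\to p::S^\mu$, but none with $S\in Y$ and $\mu\in\{*,+\}$. Given $(X,p)$, let $M^\circ$ consist of the elements of $M$ that are critical for $(T,p)$ for some $T\in X$.

**Lemma 1.**
1. *If $M$ is extendable for $(X,p)$, then $|M^\circ|<d$, and $M+N$ fits $(X,p)$ for some $N$ over $\mathcal K$ of size at most $d$ that depends only on $X$, $p$, and $M^\circ$.*
2. *$M$ is extendable iff all its sub-multisets of size at most $d$ are.*
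3. *$\mathcal K$ is computable in exponential time, and there is a valid graph $H$ of nulls with $d$ nodes of each profile in $\mathcal K$.*

A *coloring* $\tau$ assigns non-literal profiles from $\mathcal K$ to constructed IRIs, and $\{\mathit{Literal}\}$ to literals. It is *proper* on a set $G$ of exported facts if

- $T(n)\in G$ implies $T\in\tau(n)$, and
- for every IRI $n$ and every $p$, the multiset of colors of the $p$-successors of $n$ in $G$ is extendable for $(\tau(n),p)$.

**Lemma 2.** *An instance $I$ has a solution iff some coloring is proper on $G(I)$. For fixed $\mathcal E$, solutions and proper colorings can be computed from each other in polynomial time.*

Every solution can thus be replaced by one of polynomial size. With this bound on answers, $\mathrm{Sol}(\mathcal E)$ is a TFNP problem for each consistent $\mathcal E$.

### 5.2 Consistency and Policies

An fd $e=(R:X\to A)$ defines a partial function on each consistent instance: given values for $X$, look up the value of $A$. We abstract this as follows. An *algebra* is a finite linearly ordered set of sorted values, with a sort-respecting partial function $F_e$ for each $e\in\Sigma_{\rm fd}$. A *subalgebra* is a subset closed under these functions, with the induced structure. Isomorphisms preserve order, sorts, and functions, including their domains.

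A consistent instance $I$ with an ordered active domain yields an algebra $\mathrm{Alg}(I)$, in which $F_e(t[X])=t[A]$ for each row $t$ of $R$. Conversely, an algebra $\mathfrak A$ yields the instance $\mathrm{Inst}(\mathfrak A)$ of *all* rows $t$ over $\mathfrak A$ that satisfy $F_e(t[X])=t[A]$ for every fd $e$ of their relation. This instance is consistent, and $I\subseteq\mathrm{Inst}(\mathrm{Alg}(I))$. We write $G(\mathfrak A)$ for $G(\mathrm{Inst}(\mathfrak A))$.

**Definition 3.** The *view* of a tuple $\bar a$ in an algebra is the isomorphism type of the subalgebra generated by $\bar a$, with $\bar a$ distinguished. A *lookup policy* $\rho$ assigns a non-literal profile from $\mathcal K$ to each pair of a constructor and a view. It *works on* $\mathfrak A$ if the coloring $f(\bar a)\mapsto\rho(f,\mathrm{view}(\bar a))$ is proper on $G(\mathfrak A)$.

Let $k$ be $d$ times the largest number of variables in an st-tgd. An algebra is *small* if it is generated by at most $k$ elements. A small algebra may still have arbitrarily many elements.

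**Lemma 3.** *A policy that works on $\mathfrak A$ works on all its subalgebras. A policy that works on all small subalgebras of $\mathfrak A$ works on $\mathfrak A$.*

**Theorem 1.** *A setting is consistent iff some lookup policy works on all algebras.*

The proof embeds an algebra in a much larger one, colors the larger one using consistency, and finds a regularly colored copy by Ramsey theory.

### 5.3 Acyclic and Thin Source Schemas

Over an acyclic schema, tuples of a given length have finitely many views, so a policy is a finite table.

**Theorem 2.** *Every consistent setting over an acyclic source schema is implemented by a first-order mapping.*

Over a thin schema, even a chain of $n$ bosses has $n!$ views, one for each order. However, a policy works for every order, so we are free to choose a convenient one.

**Lemma 4.** *Fix a setting over a thin source schema. One can compute in polynomial time an order for each consistent instance $I$, and a list $\mathcal L_n$ of algebras from $1^n$, with the following property. If $I$ has at most $n$ values, then every small subalgebra of $\mathrm{Alg}(I)$ is isomorphic to a member of $\mathcal L_n$.*

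In the one-sorted case we assume here that $\Sigma_{\rm fd}$ has been replaced by the equivalent set from Definition 2.

**Theorem 3.** *For every consistent setting $\mathcal E$ over a thin source schema there is $\Pi\in\mathrm{TFNP}_1$ with $\mathrm{Sol}(\mathcal E)\le\Pi$. In particular, solutions are computed by circuits of polynomial size.*

## 6 Complexity

### 6.1 Programs and Tapes

We write the lower bounds in an intermediate language. A *guard* is a conjunction of source atoms, equalities, and inequalities. A *program* is a finite set of rules $\gamma\Rightarrow L_1\lor\dots\lor L_m$, where $\gamma$ is a guard and each $L_i$ is a possibly negated atom over an auxiliary predicate of positive arity. Negated atoms may be written as premises. Variables range over the active domain of their sort. A *model* on $I$ is an interpretation of the auxiliary predicates that satisfies all rules.

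Let $\mathbf S_0$ be the following non-recursive shape schema, in which $\mathsf{Any}$ and $\mathsf{Any}'$ have no constraints:

$$\begin{aligned}
\mathsf{Yes}&\to \mathsf v::\mathit{Literal}^1, &\mathsf{Or}&\to \mathsf l::\mathsf{Yes}^*,\ \mathsf l::\mathsf{Any}^?,\ \mathsf l::\mathsf{Any}'^{\,?},\\
\mathsf{No}&\to \mathsf v::\mathsf{Any}^1, &\mathsf{Nand}&\to \mathsf l::\mathsf{No}^*,\ \mathsf l::\mathsf{Any}^?.
\end{aligned}$$

**Lemma 5.** *Every program over $\mathbf R$ translates effectively to a setting over $\mathbf R$ with shape schema $\mathbf S_0$. For a fixed program, models on an instance $I$ and solutions for $I$ can be computed from each other in polynomial time. The translation is polynomial if every variable occurs in a source atom of its rule.*

It follows that Theorem 2 needs the order. The program stating that $x\ne y$ implies exactly one of $P(x,y)$ and $P(y,x)$ always has a model, but no model is invariant under an automorphism that swaps two values.

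**Definition 4.** A *tape* consists of a conjunction of source atoms $\mathit{next}(\bar p,x,y)$ and guards $\mathit{bit}_0(\bar p,x)$ and $\mathit{bit}_1(\bar p,x)$. The variables $x,y$ have the same sort, and undisplayed variables are read existentially. We require that in every consistent instance, for all $\bar p$ and $x$, at most one $y$ satisfies $\mathit{next}$ and at most one of the two guards holds.

A tuple $(\bar p,s)$ of the active domain *spells* $w_0\dots w_{n-1}\in\{0,1\}^n$ if there are distinct $a_0=s,a_1,\dots,a_{n-1}$ with $\mathit{next}(\bar p,a_i,a_{i+1\bmod n})$ and $\mathit{bit}_{w_i}(\bar p,a_i)$ for all $i$. The tape *stores* a set of words if, given a word of the set, one can construct in polynomial time a consistent instance and a tuple that spells it.

**Lemma 6.** *Every thin or thick schema has a tape that stores the words with exactly one 1. Every thick schema has a tape that stores all words containing a 1.*

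Let $M$ be a nondeterministic Turing machine with one semi-infinite tape, in which every configuration has a successor. A *safe run* on a word of length $n$ consists of the first $n$ configurations of a run on that word, none of them rejecting.

**Lemma 7.** *From a tape and a machine $M$ one can construct a program with the following property. For each consistent instance $I$, a model on $I$ yields in polynomial time a safe run on every word spelled in $I$. Conversely, such runs yield a model in polynomial time.*

### 6.2 The Trichotomy

We can now state the main result.

**Theorem 4.** *Let $\mathbf R$ be a keyed or one-sorted source schema.*

1. *If $\mathbf R$ is acyclic, then every consistent setting over $\mathbf R$ is implemented by a first-order mapping.*
2. *If $\mathbf R$ is thin, then $\mathrm{Sol}(\mathcal E)$ reduces to a problem in $\mathrm{TFNP}_1$ for every consistent $\mathcal E$ over $\mathbf R$. Conversely, every $\Pi\in\mathrm{TFNP}_1$ is equivalent to $\mathrm{Sol}(\mathcal E)$ for some consistent $\mathcal E$ over $\mathbf R$.*
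3. *If $\mathbf R$ is thick, then every $\Pi\in\mathrm{TFNP}$ is equivalent to $\mathrm{Sol}(\mathcal E)$ for some consistent $\mathcal E$ over $\mathbf R$.*

*The settings constructed in 2 and 3 use the shape schema $\mathbf S_0$ and satisfy $\Pi\le\mathrm{Sol}(\mathcal E)$.*

Consequently, all consistent settings over a given thin schema are solvable in polynomial time iff all $\mathrm{TFNP}_1$ problems are. The same holds for thick schemas and TFNP. Every thick schema has a consistent setting equivalent to factoring, and no thin schema has one unless factoring has circuits of polynomial size.

For deterministic shapes, solution building is always polynomial [1], but the boundary for first-order implementations is the same.

**Proposition 1.** *Over every thin or thick schema there is a consistent setting, with a deterministic shape schema of one type, that no first-order mapping implements.*

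The same tools settle the complexity of consistency with nondeterministic shapes for these schemas.

**Proposition 2.** *Fix $\mathbf R$. Consistency of settings over $\mathbf R$ with nondeterministic shape schemas is NEXPTIME-complete if $\mathbf R$ is acyclic, and undecidable if $\mathbf R$ is thin or thick. The lower bounds hold for the fixed shape schema $\mathbf S_0$.*

## 7 Related Work

The framework is due to Boneva, Lozano, and Staworko [1, 2], who construct solutions for deterministic shapes. Our proofs do not depend on their results. Absolute consistency and solution building for XML are studied in [10], and the implementation of mappings by queries in [11] for XML and in [12] for relational cores.

Kolaitis and Vardi [4] use Ramsey theory to show that a strict NP sentence true in all finite relational structures has witnesses that depend only on ordered atomic types, and that this property is NEXPTIME-complete. Klin et al. [5] obtain order-invariant solutions for definable constraint problems, and related canonization arguments appear in [13]. Depian et al. [6] have recently adapted the method to model checking on graphs of bounded treedepth. Theorem 1 follows the same pattern, using the Ramsey theorem for partial functions of Evans, Hubička, and Nešetřil [7]. With cyclic fds a policy is an infinite object. Our classification concerns how much of it is needed for databases of a given size.

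Pudlák [8] reduces every TFNP problem to satisfying Herbrand instances of a consistent universal sentence. Larrauri [9] proves TFNP- and $\mathrm{TFNP}_1$-hardness for families of rounding problems in promise constraint satisfaction. We borrow from both the idea of describing a computation that never rejects. Our programs are essentially monotone strict NP with inequality [14]. Using fds to supply a successor function is a classical source of undecidability [15], and acyclicity conditions on keys are used in the verification of data-driven systems [16]. We know of no earlier classification of source schemas by the complexity of solving their consistent settings.

## 8 Conclusion and Future Work

Every consistent constructive setting with injective constructors can be solved by typing each IRI from key lookups and comparisons. For keyed and for one-sorted source schemas, the fds determine whether solution building is first-order definable, confined to unary total search, or as hard as any total NP search problem.

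We have not classified cyclic schemas that combine several sorts with arbitrary fds, although Theorem 1 holds for them. Their classification, and the extension to existential st-tgds, remain open.

## A Proofs

### A.1 Proofs for Section 5 (Lookup Policies)

**Proof of Lemma 1.** First observe that if $M+N$ fits $(X,p)$, then $N$ can be reduced to at most $d$ elements. Fix a distribution for each $T\in X$, mark one element received by each constraint of multiplicity $1$ or $+$, and delete the unmarked elements of $N$. All lower and upper bounds remain satisfied.

(1) In a distribution for $T$, the elements critical for $(T,p)$ go to distinct constraints of $T$. Summing over $T\in X$ gives $|M^\circ|\le|\delta|<d$. Sub-multisets of extendable multisets are extendable, so we can fix $N$ of size at most $d$ such that $M^\circ+N$ fits. For every $T\in X$ that constrains $p$, each element of $M-M^\circ$ can be given to a constraint of multiplicity $*$ or $+$. Hence $M+N$ fits.

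(2) Suppose all sub-multisets of size at most $d$ are extendable. By (1), no $d$ elements of $M^\circ$ form an extendable multiset, so $|M^\circ|<d$. Then $M^\circ$ is extendable, and so is $M$ by the last step of (1). The converse is immediate.

(3) Start with all profiles. Repeatedly delete a non-literal profile $X$ if, for some $p$ occurring in $\delta$, no multiset of at most $d$ surviving profiles fits $(X,p)$. This takes exponential time. By the observation with $M=\emptyset$, no member of $\mathcal K$ is deleted.

Conversely, take $d$ nulls for each surviving profile. For each non-literal null of profile $X$ and each $p$, add $p$-edges to distinct nulls according to a multiset that fits $(X,p)$. The resulting graph $H$ is valid, so all surviving profiles are in $\mathcal K$. ∎

**Proof of Lemma 2.** The profiles in a solution form a coloring. It is proper because the successors of a node in $G(I)$ are among its successors in the solution.

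Conversely, let $\tau$ be proper. Take $G(I)\cup H$ and give each IRI $n$ of $G(I)$ the types in $\tau(n)$. For each such $n$ and each $p$ occurring in $\delta$, add $p$-edges from $n$ to distinct nodes of $H$ whose profiles form the multiset $N$ of Lemma 1(1). The result is valid. ∎

**Proof of Lemma 3.** If $\mathfrak B$ is a subalgebra of $\mathfrak A$, then $\mathrm{Inst}(\mathfrak B)$ consists of the rows of $\mathrm{Inst}(\mathfrak A)$ over $\mathfrak B$. Hence $G(\mathfrak B)\subseteq G(\mathfrak A)$. Tuples of $\mathfrak B$ have the same view in both algebras, and properness is inherited by subsets. This gives the first claim.

By Lemma 1(2), a coloring is proper on $G(\mathfrak A)$ if it is proper on every subset of at most $d$ facts. Such facts come from at most $d$ matches of st-tgds, which involve at most $k$ values. They belong to $G(\mathfrak B)$ for the small subalgebra $\mathfrak B$ generated by these values. ∎

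**Proof of Theorem 1.** If a policy works on $\mathrm{Alg}(I)$, its coloring is proper on $G(I)\subseteq G(\mathrm{Alg}(I))$, and $I$ has a solution by Lemma 2.

For the converse we use [7, Theorem 1.3]: the linear orderings of the members of a free amalgamation class of finite structures with relations and partial functions form a Ramsey class. Unordered algebras, with sorts as unary relations, form a free amalgamation class. Indeed, they are closed under subalgebras, and the union of two of them that intersect in a common, possibly empty, subalgebra has well-defined partial functions. We obtain:

> (R) For all algebras $\mathfrak A,\mathfrak B$ and every $r$, there is an algebra $\mathfrak C$ with the following property. Whenever the subalgebras of $\mathfrak C$ isomorphic to $\mathfrak A$ are colored with $r$ colors, there is a subalgebra isomorphic to $\mathfrak B$ in which all copies of $\mathfrak A$ have one color.

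Assume that $\mathcal E$ is consistent. We first find a policy that works on a given algebra $\mathfrak B$. List as $(f_1,v_1),\dots,(f_m,v_m)$ all pairs of a constructor and the view of a tuple in $\mathfrak B$ to which it applies. Let $(\mathfrak A_i,\bar a_i)$ represent $v_i$. Put $\mathfrak C_0=\mathfrak B$, and obtain $\mathfrak C_i$ by applying (R) to $\mathfrak A_i$, $\mathfrak C_{i-1}$, and $r=|\mathcal K|$.

The instance $\mathrm{Inst}(\mathfrak C_m)$ is consistent, so some coloring $\tau$ is proper on $G(\mathfrak C_m)$. Give all other IRIs the color $\emptyset$. Since algebras are finite and ordered, each copy of $\mathfrak A_i$ is the image of a unique isomorphism $h$. Define the $i$-th color of that copy to be $\tau(f_i(h(\bar a_i)))$.

For $i=m,\dots,1$, pass from the current copy of $\mathfrak C_i$ to a copy of $\mathfrak C_{i-1}$ inside it on which the $i$-th color is constant. We end with a copy $\mathfrak B'$ of $\mathfrak B$ on which $\tau(f(\bar a))$ depends only on $f$ and the view of $\bar a$. Since $\tau$ is proper on $G(\mathfrak B')$, any policy with these values works on $\mathfrak B$.

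Finally, enumerate all algebras up to isomorphism. Let $\rho_n$ work on the disjoint union of the first $n$, with their orders concatenated. By Lemma 3 it works on each of them. There are countably many views and finitely many colors, so a subsequence of $(\rho_n)$ converges pointwise. Whether a policy works on an algebra depends on finitely many of its values. Hence the limit works on every algebra. ∎

**Proof of Theorem 2.** In a subalgebra generated by $j$ values, the number of elements of a sort $\sigma$ is at most $j$ plus the number of argument tuples of the functions into $\sigma$. By induction along a topological order of the lookup graph, the size of the subalgebra is bounded by a polynomial in $j$ that depends only on $\mathbf R$.

Tuples of a fixed length therefore have finitely many views. Each view is first-order definable on $(I,<)$. The formula asserts the existence of its elements in the right order and with the right sorts, and states for each function and argument tuple either its value or that it is undefined.

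Take a policy from Theorem 1, and let $\tau$ be its coloring on $\mathrm{Alg}(I)$. The condition $\tau(f(\bar x))=X$ is first-order. The $p$-successors of $f(\bar x)$ in $G(I)$ of a given color form a disjoint union of definable sets, one for each constructor and one for each sort of literals. Their number is thus definable up to the threshold $d$. By Lemma 1(1), the multiset $M^\circ$ at $(f(\bar x),p)$ is definable, and so is $N$.

The solution of Lemma 2 is now produced by the st-tgds, rules for the facts of $H$, rules for the types, and rules for the edges into $H$. ∎

**Proof of Lemma 4.** Call a value *cyclic* if its sort lies on a cycle of the lookup graph. In the keyed case, these cycles are disjoint and no edge leaves them. The only functions with a cyclic argument are the unary functions along these cycles, and we let $h$ be their union. In the one-sorted case, all values are cyclic and we let $h=F_{R:A\to B}$. The other function, if present, is $h^{-1}$.

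Delete one arc from each cycle of $h$ in $\mathrm{Alg}(I)$. This leaves a forest on the cyclic values, in which $h$ leads from children to parents. Order the non-cyclic values first, arbitrarily, and then the cyclic values in preorder.

Let $\mathfrak B$ be a small subalgebra. Its non-cyclic values are generated from non-cyclic values along an acyclic part of the lookup graph, so their number is bounded by a constant. Its set $C$ of cyclic values is the $h$-closure of at most $c$ values, for a constant $c$: the cyclic generators, and the cyclic results of functions applied to non-cyclic arguments. If $h^{-1}$ is present, the same bound holds because $C$ is a union of at most $k$ paths and cycles, each the $h$-closure of one value.

The set $C$ is closed under parents and contains at most $c$ cycles of $h$. An element of $C$ with no child in $C$ is one of the $c$ initial values or the target of a deleted arc. So there are at most $2c$ such elements.

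If $b\in C$ has a child in $C$, then the next element $b'$ of $C$ is a descendant of $b$. The parent of $b'$ lies in $C$, precedes $b'$, and does not precede $b$. Hence $h(b')=b$.

Thus, with at most $2c+1$ exceptions, $h$ maps each element of $C$ to its predecessor in the order. The sort of a non-exceptional element is determined by the sort of its predecessor. Therefore $\mathfrak B$ is determined up to isomorphism by

- its size,
- the positions, sorts, and $h$-values of the exceptions, and
- the sorts of the non-cyclic values and the results of functions on them.

This is a constant number of sorts and of integers at most $n$. Let $\mathcal L_n$ list all algebras with such a description. ∎

**Proof of Theorem 3.** Let $\Pi$ be the following problem. Given $1^n$, output a policy, restricted to the views of argument tuples in members of $\mathcal L_n$, that works on all these members. Such a table has polynomial size and exists by Theorem 1. It can be checked in polynomial time, because $\mathcal E$ is fixed and isomorphism of ordered algebras is tested directly. So $\Pi\in\mathrm{TFNP}_1$.

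Given $I$ with at most $n$ values, order it by Lemma 4 and obtain a table for $1^n$. The arguments of each IRI in $G(\mathrm{Alg}(I))$ lie in a small subalgebra, so the table colors it. The coloring is proper by Lemma 3, and Lemma 2 gives a solution. Hard-wiring one table for each input length gives the circuits. ∎

### A.2 Proofs for Section 6 (Complexity)

**Proof of Lemma 5.** We normalize the program in four steps.

1. Remove equalities from guards by substitution.
2. Put each variable that occurs in no source atom into a new source atom, making one copy of the rule for each choice of a column of its sort.
3. Move inequalities to the head, where they become equalities.
4. Give every head exactly three literals by the usual conversion to 3-CNF, with new predicates on all variables of the rule.

Models of the two programs convert to each other in polynomial time. Each rule $r$ now reads $\varphi_r(\bar x)\Rightarrow L_1\lor L_2\lor L_3$, where $\varphi_r$ is a conjunction of source atoms, $\bar x$ lists its variables, and each $L_i$ is an auxiliary literal or an equality.

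With body $\varphi_r$, we export a node $c_r(\bar x)$ of type $\mathsf{Or}$ with $\mathsf l$-edges to three *occurrence nodes* $o_{r,i}(\bar x)$. If $L_i$ is $y=z$, we also export $\mathsf v$-edges from $o_{r,i}(\bar x)$ to $y$ and to $z$.

Next, take each positive literal $P(\bar u)$ at position $(r,i)$ and each negative literal $\neg P(\bar u')$ at position $(r',i')$. Rename the two rules apart and unify $\bar u$ with $\bar u'$. With the resulting body $\varphi_r(\bar x)\land\varphi_{r'}(\bar x')$, we export a node $n_{r,i,r',i'}(\bar x,\bar x')$ of type $\mathsf{Nand}$ with $\mathsf l$-edges to $o_{r,i}(\bar x)$ and $o_{r',i'}(\bar x')$. The exported successors of an $\mathsf{Or}$ or $\mathsf{Nand}$ node use distinct constructors, so they are distinct.

Consider a solution. No node is both $\mathsf{Yes}$ and $\mathsf{No}$, since its $\mathsf v$-successor would be both literal and non-literal. One of the three exported successors of an $\mathsf{Or}$ node is $\mathsf{Yes}$, and one of the two exported successors of a $\mathsf{Nand}$ node is $\mathsf{No}$. Hence opposite occurrences of a ground atom are never both $\mathsf{Yes}$. An occurrence of an equality can be $\mathsf{Yes}$ only if the equality holds. Making an atom true iff it has a positive $\mathsf{Yes}$ occurrence therefore gives a model.

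Conversely, consider a model. Give all occurrence nodes the types $\mathsf{Any}$ and $\mathsf{Any}'$. Give $\mathsf{Yes}$ to the true occurrences, and $\mathsf{No}$ to the false occurrences of auxiliary literals. Add a $\mathsf v$-edge from each occurrence of an auxiliary literal to a null literal if it is true, and to a null IRI of type $\mathsf{Any}$ otherwise. The result is a solution. ∎

**Proof of Lemma 6.** Let $w$ have length $n$, and read the index $i$ modulo $n$. For the first claim it suffices to find a functional formula $\mathit{next}$, and consistent instances $I_n$ in which it has a cycle $a_0,\dots,a_{n-1}$. We then add a parameter $c$, take $x=c$ for $\mathit{bit}_1$ and $x\ne c$ for $\mathit{bit}_0$, and set $c=a_i$ for the position with $w_i=1$.

*Keyed schemas.* Take a simple cycle $e_0,\dots,e_{m-1}$ of the lookup graph, starting at a sort $\sigma$. The edge $e_j$ leads from a key column $B_j$ of a relation $R_j$ to a non-key column $A_j$.

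Let $\mathit{next}$ be a conjunction of $m$ atoms. The $j$-th is an $R_j$-atom with $x_j$ in $B_j$, with $x_{j+1}$ in $A_j$, with its own parameters in the rest of the key, and with fresh variables elsewhere. Here $x_0=x$ and $x_m=y$. The keys make this formula functional.

Take distinct values for the parameters and distinct values $a_{i,j}$ for $i<n$ and $j<m$. Put $a_i=a_{i,0}$ and $a_{i,m}=a_{i+1}$. The row $t_{i,j}$ of $R_j$ has $a_{i,j}$ in $B_j$, has $a_{i,j+1}$ in $A_j$, has the parameters of the $j$-th atom in the rest of the key, and has fresh values elsewhere. The columns $B_j$ have distinct sorts, so any other row of $R_j$ holds in $B_j$ a parameter or some $a_{i',j}$ with $i'\neq i$. These rows thus form a consistent instance $I_n$.

If the schema is thick, choose $\sigma$ to violate thinness. Then some edge leaving $\sigma$, say from column $B'$ to column $A'$ of $R'$, comes from a composite key or differs from $e_0$. Let $\mathit{bit}_1$ say that $R'$ has a row with $x$ in $B'$, new parameters in the rest of the key, and a parameter $c$ in $A'$. Let $\mathit{bit}_0$ say the same with a value other than $c$ in $A'$. The key makes these guards exclusive.

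For each $i$ we need such a row for $a_i$, with $c$ in $A'$ if $w_i=1$, and with another value if $w_i=0$. If the key of $R'$ is composite, or if $R'$ is none of the $R_j$, we add these rows, whose keys are all new. Otherwise $B'=B_j$ for some $j$, which forces $j=0$ and $A'\ne A_0$. We then write the required value in column $A'$ of $t_{i,0}$.

*One-sorted schemas.* Write $X^+$ for the closure of a set of columns under the fds. An instance is consistent iff any two rows of a relation agree on a closed set of columns, and $\emptyset$ is closed.

Call an implied fd $X\to A$ *basic* if $A\notin X$ and no proper subset of $X$ determines $A$. The basic fds are equivalent to $\Sigma_{\rm fd}$. For a basic fd and $B\in X$, the formula "some row has $\bar p$ in $X\setminus B$, $x$ in $B$, and $y$ in $A$" is functional. By minimality, $A,B\notin(X\setminus B)^+$.

Let $D=\{a_i,b_i\mid i<n\}$. The permutation $\pi$ of $D$ sends $a_i$ to $a_{i+1}$ and fixes $b_i$. The permutation $\lambda$ swaps $a_i$ and $b_i$ if $w_i=0$, and fixes them otherwise.

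For a permutation $\theta$ of $D$, the *block* $[X,B,A,\theta]$ has one row for each $u\in D$, with $u$ in $B$ and $\theta(u)$ in $A$. Each column of $(X\setminus B)^+$ holds one fresh value common to the block, and all other entries are fresh. Distinct rows agree exactly on $(X\setminus B)^+$. So the block is consistent, and the formula above defines $\theta$ in it. Taking $I_n=[X,B,A,\pi]$ proves the first claim.

Now let the schema be thick. It suffices to define both $\pi$ and $\lambda$ by functional formulas in one consistent instance, since we can then take $\lambda(x)=x$ for $\mathit{bit}_1$ and $\lambda(x)=z\land z\ne x$ for $\mathit{bit}_0$. All cases below except the last do this.

*Case 1: there are basic fds $B\to A$ and $B'\to A'$ on single columns with $\{A,B\}\ne\{A',B'\}$.* Columns of different relations count as different. Index the rows of the relations concerned by $D$, and fill each column $C$ with a permutation $\theta_C$ of $D$. Distinct rows agree nowhere. Since the two pairs share at most one column, we can arrange $\theta_A=\pi\theta_B$ and $\theta_{A'}=\lambda\theta_{B'}$.

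Otherwise, all unary basic fds involve a single pair of columns. As the schema is thick, there is a basic fd $X\to A$ with $|X|\ge2$.

*Case 2: $\{A\}$ is closed.* Take the blocks $[X,B,A,\pi]$ and $[X,C,A,\lambda]$ for distinct $B,C\in X$. Rows of different blocks agree at most on $A$.

In the remaining cases $A^+=\{A,Z\}$ for a column $Z\neq A$, and every singleton other than $\{A\}$ and $\{Z\}$ is closed.

*Case 3: $Z\notin(X\setminus B)^+$ for some $B\in X\setminus Z$.* Take $[X,B,A,\pi]$ and write $\lambda(\pi(u))$ in column $Z$ of row $u$. The agreement sets do not change, and the fd $A\to Z$ defines $\lambda$.

In the last two cases $Z\in(X\setminus B)^+$ for every $B$ in the nonempty set $X\setminus Z$. By minimality of $X$, the column $Z$ does not determine $A$, so $\{Z\}$ is closed.

*Case 4: $X\setminus Z$ contains distinct columns $B,C$.* Take the blocks of Case 2, with the same common value in column $Z$. Rows of different blocks agree on $\{Z\}$ or on $\{A,Z\}$, and both sets are closed.

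*Case 5: $X=\{B,Z\}$.* Take $[X,B,A,\pi]$ and new values $q,c,c'$. For each $i$ add a row with $a_i$ in $B$, with $q$ in $Z$, with $c$ or $c'$ in $A$ according as $w_i$ is $1$ or $0$, and with fresh values elsewhere. Two added rows agree on $\{Z\}$ or $\{A,Z\}$. An added row and a row of the block agree on $\emptyset$ or $\{B\}$. All these sets are closed. The guard $\mathit{bit}_1$ says that some row has $(x,q,c)$ in $(B,Z,A)$, and $\mathit{bit}_0$ says the same with a value other than $c$. They are exclusive by $X\to A$. ∎

**Proof of Lemma 7.** Put $\bar q=(\bar p,s)$. The program begins with the following rules, for $b\in\{0,1\}$:

$$\begin{aligned}
&\Rightarrow \mathit{On}(\bar q,s),\\
\mathit{On}(\bar q,x)\land \mathit{bit}_b(\bar p,x)\land \mathit{next}(\bar p,x,y)&\Rightarrow \mathit{On}(\bar q,y),\\
\mathit{On}(\bar q,x)\land \mathit{bit}_b(\bar p,x)\land \mathit{next}(\bar p,x,s)&\Rightarrow \mathit{Word}(\bar q).
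\end{aligned}$$

Consider their least model on a consistent instance. By the requirements on tapes, $\mathit{Word}(\bar q)$ holds iff $\bar q$ spells a word. This word is then unique, and $\mathit{On}(\bar q,\cdot)$ is its cycle $\{a_0,\dots,a_{n-1}\}$. On the cycle, the first position is defined by $x=s$, the last by $\mathit{next}(\bar p,x,s)$, and consecutive positions by $\mathit{next}(\bar p,x,y)\land y\ne s$.

In a safe run the head stays within the first $n$ cells. Write the run as an $n\times n$ Cook–Levin table over a finite alphabet $\Gamma$, recording in the scanned cell the state and the chosen transition. An array is such a table iff it avoids finitely many patterns of three forms:

- a first-row entry that is incompatible with its input bit and with whether it is in the first column;
- an entry that is incompatible with the at most three adjacent entries of the previous row;
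- an entry with a rejecting state.

Introduce predicates $\mathit{Cell}_\gamma(\bar q,t,x)$ for $\gamma\in\Gamma$. Add rules saying that every entry carries exactly one symbol and that no forbidden pattern occurs. These rules use the position guards above and $\mathit{bit}_0,\mathit{bit}_1$. Each also has the premise $\mathit{Word}(\bar q)$, and a premise $\mathit{On}(\bar q,\cdot)$ for each of its row and column variables.

Any model contains the least interpretations of $\mathit{On}$ and $\mathit{Word}$. So, for each $\bar q$ that spells a word, its entries on the cycle form the table of a safe run. Conversely, the least interpretations together with one such table for each $\bar q$ satisfy all rules. There are polynomially many tuples $\bar q$. ∎

**Proof of Theorem 4.** The upper bounds are Theorems 2 and 3.

Let $\Pi$ be given. In the thick case, encode an input $u=u_1\dots u_m$ as $1u_11u_2\dots1u_m0$. In the thin case, encode $u=1^m$ as $0^m1$. Both codes are prefix-free.

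The machine $M$ moves right until it has read the code of an input $u$, and treats the remaining cells as blank. It then guesses an answer for $u$ and checks it in polynomial time. It idles in a rejecting state if the check fails, and in a non-rejecting state otherwise. Obtain $\mathcal E$ from $M$ by Lemmas 6, 7, and 5.

Every word has a safe run. If no prefix is a code, $M$ only moves right. Otherwise we let $M$ guess a correct answer, which exists because $\Pi$ is total, and truncate the run. Hence $\mathcal E$ is consistent. Each of these runs is computable with at most one call to a solver for $\Pi$. So $\mathrm{Sol}(\mathcal E)$ is solvable in polynomial time with such a solver.

Conversely, given $u$, pad its code to a polynomial length greater than the time $M$ needs to finish its check. Pad with ones in the thick case and with zeros in the thin case. By Lemma 6 we can construct a consistent instance that spells this word. Any solution yields a safe run on it, and that run contains a correct answer for $u$. Thus $\Pi\le\mathrm{Sol}(\mathcal E)$. ∎

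**Proof of Proposition 1.** Take $\mathit{next}$ and $I_n$ from the proof of the first claim of Lemma 6, and the shape schema $T\to \mathsf a::T^*,\ \mathsf v::\mathit{Literal}^?$. The setting doubles the distance from $s$ to $y$ in two independent passes and compares the results. Put $\bar r=(\bar p,s,y)$ and $\mathit{step}=\mathit{next}(\bar p,u,u')\land\mathit{next}(\bar p,z,z')$. The st-tgds are

$$\begin{aligned}
&\Rightarrow T(f(\bar r,s,y)),\\
\mathit{step}&\Rightarrow \mathit{Triple}(f(\bar r,u,z),\mathsf a,f(\bar r,u',z')),\\
&\Rightarrow \mathit{Triple}(f(\bar r,y,t),\mathsf a,g(\bar r,t,s,y)),\\
\mathit{step}&\Rightarrow \mathit{Triple}(g(\bar r,t,u,z),\mathsf a,g(\bar r,t,u',z')),\\
&\Rightarrow \mathit{Triple}(g(\bar r,t,y,z),\mathsf v,t)\land \mathit{Triple}(g(\bar r,t,y,z),\mathsf v,z).
\end{aligned}$$

Variables missing from a body range over the active domain, as in step 2 of the proof of Lemma 5.

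Given a consistent instance, assign $T$ exactly to the nodes reachable by $\mathsf a$-edges from those typed by the first rule. Let $h$ be the partial function defined by $\mathit{next}(\bar p,\cdot,\cdot)$. If $g(\bar r,t,y,z)$ is reached, then for some $i,j$ we have $y=h^i(s)=h^j(s)$, $t=h^i(y)$, and $z=h^j(y)$. Hence $t=h^{i+j}(s)=z$. The graph is valid, so the setting is consistent.

Now take any solution for $I_n$, and put $\bar r=(\bar p,a_0,a_i)$. We claim that $g(\bar r,a_l,a_0,a_i)$ has type $T$ iff $l\equiv2i\pmod n$. If the congruence holds, the first three rules force the type. If the type holds, then $i$ further steps force it on $g(\bar r,a_l,a_i,a_{2i})$, and the last rule gives $a_l=a_{2i}$.

So $n$ is even iff $g(\bar p,a_0,a_i,a_0,a_0,a_i)$ has type $T$ for some $0<i<n$.

The instance $I_n$ has a fixed number of values for each position $i$ and a fixed number of further values. Its rows depend uniformly on $i$ and $i+1\bmod n$. It is therefore first-order interpretable, together with a linear order, in the $n$-element linear order. A first-order implementation would thus give a first-order sentence defining evenness of finite linear orders, which does not exist [18]. ∎

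**Proof of Proposition 2.** Let $\mathbf R$ be acyclic. The number $k$ is polynomial in $|\mathcal E|$. By the bound in the proof of Theorem 2, small algebras have polynomial size, and there are exponentially many of them. We compute $\mathcal K$, guess a policy on the exponentially many views of argument tuples in small algebras, and check that it works on each small algebra. By Lemma 1 this takes exponential time. By Lemma 3 and Theorem 1, some guess succeeds iff $\mathcal E$ is consistent.

For hardness we use the NEXPTIME-complete satisfiability problem for sentences $\exists c_1\dots c_m\forall\bar x\,\psi$ without equality or function symbols [17]. Using new predicates, we may assume that $\psi$ is in CNF, and also that $m\ge1$.

Fix a source column. Turn each clause of $\psi$ into a rule by adding $\bar c$ to the arguments of every atom. The guard says that all of $\bar c,\bar x$ occur in the fixed column and that the $c_i$ are pairwise distinct.

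If the sentence is satisfiable, it has a Herbrand model on $c_1,\dots,c_m$. Given an instance and a tuple $\bar c$ of distinct values of the column, pull this model back along a map from the column onto $\bar c$ that fixes each $c_i$. Doing so for every $\bar c$ gives a model of the program.

Conversely, an instance with $m$ rows and pairwise distinct entries is consistent, and a model of the program on it gives a model of the sentence. Lemma 5 completes the polynomial reduction.

Finally, let $\mathbf R$ be thin or thick. Let $M$ ignore its input, simulate a given deterministic machine on the empty tape, and reject if that machine halts. By Lemmas 6, 7, and 5, the resulting setting is consistent iff $M$ has safe runs of every length, that is, iff the given machine never halts. ∎
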